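# Sharpness of the angle bound for the cyclic projections algorithm: two convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deutsch and Hundal bounded the error of the cyclic projections algorithm by a product of cosines, and conjectured that for two convex sets some starting point always attains the bound. We show that this is false once orbits that terminate are set aside. There are a plane and a convex set in $\mathbb R^3$ for which every orbit beats a prescribed subexponential rate, although the bound tends to zero on no nonterminating orbit and the worst error over the unit ball decays as slowly as we please. For two semialgebraic convex sets meeting in one point, we determine the best power to which the bound can be raised. It lies between 1 and the order of contact, and every value in this range occurs.

*MSC:* 41A25; 41A65; 47H09; 14P10

*Keywords:* Alternating projections; Rate of convergence; Angle between convex sets; Semialgebraic sets

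## 1. Introduction

A common point of two closed convex sets can be sought by projecting onto each set in turn. For linear subspaces, the speed of this process is governed by an angle. Aronszajn [1] bounded the error by a power of its cosine, and Kayalar and Weinert [11] proved that his bound is exact. Deutsch and Hundal [8] introduced localized angles between convex sets and extended the bound to that setting. At the end of their paper they conjectured that exactness extends too: for any two closed convex sets, some starting point outside the intersection should give equality at every step. We answer this question and measure how far the bound can be improved.

Later work has mostly expressed rates through error bounds. Borwein, Li and Yao [6] did this for basic semialgebraic convex sets, and Liu and Lourenço [13] for general ones. Ochiai, Sekiguchi and Waki [15,16] found orbits attaining such rates in particular semialgebraic problems. Luke, Teboulle and Thao [14] showed that a geometric rate common to all nearby orbits forces subtransversality. For subspaces, failure of uniform geometric convergence produces individual orbits that are arbitrarily slow [3]. These results suggest that bad geometry should always be visible on some orbit. For general convex sets, it turns out to be barely visible.

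Section 2 states the problem. In Section 3 we construct a convex set touching a plane in $\mathbb R^3$ at one point (Theorem 3.4). Every orbit converges faster than a given subexponential sequence, yet the angle bound stays away from zero along each nonterminating orbit. Moreover, the worst error over the unit ball can be made to tend to zero arbitrarily slowly. For finite-dimensional sets with one common point, "subexponential" cannot be replaced by "geometric" (Proposition 3.5).

In Section 4 we treat semialgebraic convex sets with one common point and order of contact $p$. There is an explicit $\nu\in[1,p]$ such that the product of cosines may be replaced by its $\nu$th power, up to a factor tending to 1 near the intersection. The improved bound is attained at all steps simultaneously, up to a factor arbitrarily close to 1 (Theorem 4.5). Every $\nu\in[1,p]$ occurs, and a quadratic cone and a parabolic region already give $\nu=3$ (Example 4.7).

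Steering iterates through a sequence of prescribed stages is familiar from Hundal [10], and planar convex functions with pathological descent sequences were built by Bolte and Pauwels [5]. The construction in Section 3 is different from both. Section 4 adapts the control function of Kurdyka, Mostowski and Parusiński [12] from gradient flows to projections. For earlier uses of Łojasiewicz inequalities with projections, see [2].

## 2. The problem

Let $H$ be a finite-dimensional real Hilbert space. For a nonempty closed convex set $K\subset H$, write $P_K$ for its metric projection and $\hat K$ for its closed conical hull. We need two standard facts.

**Fact 2.1.** *The map $P_K$ is nonexpansive. For $x\in H$ and $y\in K$,*
$$\langle x-P_Kx,\,y-P_Kx\rangle\le 0,\qquad \|x-y\|^2\ge\|x-P_Kx\|^2+\|P_Kx-y\|^2 .$$

**Fact 2.2.** *If $0\in K$, then $P_Kx=P_{\hat K}x+o(\|x\|)$ as $x\to0$. Also,*
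$$\|P_{\hat K}x\|=\max\{\langle x,v\rangle\mid v\in\hat K,\ \|v\|\le1\}.$$

For Fact 2.1 and projections onto cones, see [7]. The first part of Fact 2.2 holds because the sets $K/t$ increase to a dense subset of $\hat K$ as $t\downarrow0$. Their projections therefore converge pointwise and, being nonexpansive, uniformly on the unit ball.

Let $A,B\subset H$ be intersecting closed convex sets and put $T=P_BP_A$. The *orbit* of $x$ is
$$x_0=x,\qquad x_{2n+1}=P_Ax_{2n},\qquad x_{2n+2}=P_Bx_{2n+1}.$$
It converges to a point of $A\cap B$, which we move to the origin. Call $x$ *proper* if no $x_n$ equals the limit.

Let $D_\varepsilon$ be the closed convex cone generated by the vectors $y-P_Ay$ and $y-P_By$ with $\|y\|\le\varepsilon$. The cosines $c_1(\varepsilon)$ and $c_2(\varepsilon)$ of [8] are the suprema of
$$\varepsilon^{-1}\|P_{B\cap D_\varepsilon}P_{A\cap D_\varepsilon}y\|$$
over the vectors of norm $\varepsilon$ in $A\cap D_\varepsilon$ and in $B\cap D_\varepsilon$, respectively. They are zero if there are no such vectors or if $\varepsilon=0$.

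**Theorem 2.3** (*Deutsch and Hundal* [8, Theorem 4.6]). *For $n\ge1$,*
$$\|T^nx\|\le\Pi_n(x)\|x\|,\qquad\text{where }\ \Pi_n(x):=c_1(\|x_1\|)\prod_{k=1}^{n-1}c_2(\|x_{2k}\|).\tag{2.1}$$

The conjecture asks for a starting point with equality in (2.1) for every $n$. If $x_1$ is already in the intersection, both sides vanish and nothing is learned about rates. We therefore read the conjecture as a statement about proper points.

From now on, except in the final remark, **we assume that $A\cap B=\{0\}$**. Put
$$\kappa:=\max\{\langle u,v\rangle\mid u\in\hat A,\ v\in\hat B,\ \|u\|,\|v\|\le1\}.$$
Thus $\kappa<1$ if and only if $\hat A\cap\hat B=\{0\}$.

**Lemma 2.4.**

1. *$D_\varepsilon=H$ for all $\varepsilon>0$. In particular, $c_2(\varepsilon)=\sup\{\|Ty\|/\varepsilon\mid y\in B,\ \|y\|=\varepsilon\}$.*
2. *$c_1(\varepsilon)\le\kappa$ and $c_2(\varepsilon)\le\kappa^2$.*
3. *A point $x$ is proper if and only if $Tx\ne0$. Proper points exist if and only if $\kappa>0$.*

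**Proof.** If $\|x\|\le\varepsilon$, then $x=\sum(x_n-x_{n+1})\in D_\varepsilon$, which gives (1). For $y\in A$, Fact 2.1 gives
$$\|P_By\|^2\le\langle y,P_By\rangle\le\kappa\|y\|\,\|P_By\|,$$
and likewise with the sets exchanged. This gives (2).

Finally, $P_Az\neq0$ exactly when $z$ has positive inner product with some point of $A$, and similarly for $B$. Hence $y\in A$ and $P_By\ne0$ imply $P_AP_By\ne0$, and symmetrically. Both assertions of (3) follow. □

## 3. An example in three dimensions

The set $A$ will be the epigraph of a function on the plane with five valleys. One valley is extremely flat at every scale, which makes the angles tiny. Orbits in it are periodically transferred to a second valley, held there for a long time, and then delivered to a third. The delay lets the slope of the third valley tend to zero as slowly as we wish.

Let $v_j\in\mathbb R^2$ be the unit vector with argument $60j^\circ$, with indices modulo 6. Let
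$$\tau_0,\dots,\tau_4:(0,\infty)\to(0,1/100]$$
be nondecreasing functions, to be chosen later. Put $F_j(s)=\int_0^s\tau_j$ and
$$f(y):=\min\Big\{\sum_{j=0}^4F_j(s_j)\ \Big|\ s_j\ge0,\ \sum_{j=0}^4s_jv_j=y\Big\}.\tag{3.1}$$
The direction $v_5$ is not used, and we set $s_5=0$ and $\tau_5=\infty$.

The function $f$ is convex and vanishes only at 0. Representing $y$ by two of $v_0,v_2,v_4$ shows that $f(y)\le\|y\|/50$. Hence all subgradients have norm at most $1/50$.

Let $A=\operatorname{epi}f$ and $B=\mathbb R^2\times\{0\}$, and identify $B$ with $\mathbb R^2$. For $x\in B\setminus\{0\}$, the point $y=Tx$ minimizes $\|x-y\|^2+f(y)^2$. Thus
$$x=y+f(y)\xi\quad\text{for some }\xi\in\partial f(y).\tag{3.2}$$
In particular $y\ne0$. Since $\langle\xi,y\rangle\ge f(y)>0$, we have
$$\|x-y\|\le\frac{\|y\|}{2500},\qquad \|x\|\ge\Big(1+\frac{f(y)^2}{\|y\|^2}\Big)\|y\|.\tag{3.3}$$
So one step changes the argument by less than $1^\circ$.

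At a point $y\ne0$ we abbreviate
$$\tau_j^+=\tau_j(3\|y\|),\qquad \tau_j^-=\tau_j(\|y\|/10).$$

**Lemma 3.1.** *Let $y\neq0$, $\xi\in\partial f(y)$ and $0\le j\le4$.*

1. *$\langle\xi,v_j\rangle\le\tau_j^+$.*
2. *If $\arg y\in60j^\circ+[15^\circ,165^\circ]$, there is $i\in\{j+1,j+2\}$, $i\ne5$, with*
$$\langle\xi,v_i\rangle\ge\tau_i^-\quad\text{and}\quad f(y)\ge\tau_i^-\|y\|/24 .$$

**Proof.** Let $(s_i)$ be optimal in (3.1). For $s\ge0$ and $0\le i\le4$,
$$F_i(s)-F_i(s_i)\ge f(y+(s-s_i)v_i)-f(y)\ge(s-s_i)\langle\xi,v_i\rangle .$$
Therefore $\langle\xi,v_i\rangle\le\tau_i(s)$ if $s>s_i$, and $\langle\xi,v_i\rangle\ge\tau_i(s)>0$ if $0<s<s_i$.

The $v_i$ with $s_i>0$ thus lie in an open half-plane, and so among three consecutive directions. Taking the inner product with the middle direction gives $\sum s_i\le2\|y\|$. This proves (1).

In (2), the component of $y$ perpendicular to $v_j$ gives
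$$\tfrac{\sqrt3}{2}(s_{j+1}+s_{j+2})\ge\|y\|\sin15^\circ .$$
So one of these two coefficients exceeds $\|y\|/7$. Both conclusions follow, since $1/7-1/10>1/24$. □

**Definition 3.2.** Let $0\le j\le4$. The index $j$ *blocks* at $y$ if $\tau_j^+\le\tau_{j+1}^-$. It *attracts* at $y$ if $12\tau_j^+\le\min\{\tau_{j+1}^-,\tau_{j+2}^-\}$.

**Lemma 3.3.** *Let $y_n=T^ny_0$, where $y_0\in B\setminus\{0\}$, and choose arguments $\phi_n$ of $y_n$ with $|\phi_n-\phi_{n-1}|<1^\circ$.*

1. *If $\phi_{n-1}\le60j^\circ+15^\circ$ and $j$ blocks at $y_n$, then $\phi_n\le60j^\circ+15^\circ$.*
2. *If $\phi_m\le60j^\circ+75^\circ$, $\|y_l\|<\|y_m\|/6$, and $j$ attracts at $y_{m+1},\dots,y_l$, then $\phi_l\le60j^\circ+15^\circ$.*
3. *If $\phi_m\in[-15^\circ,255^\circ]$, the same holds for all later arguments.*

**Proof.** Take $\xi\in\partial f(y_n)$ as in (3.2). Write $\phi_n=60j^\circ+\alpha$ and $\arg\xi=60j^\circ+\beta$, where $|\beta-\alpha|<90^\circ$. By (3.2), $\beta>\alpha$ implies $\phi_{n-1}>\phi_n$.

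(1) If the conclusion fails, then $15^\circ<\alpha<16^\circ$. By Lemma 3.1, either $\langle\xi,v_{j+2}\rangle>0$, or
$$\langle\xi,v_{j+2}\rangle=\langle\xi,v_{j+1}\rangle-\langle\xi,v_j\rangle\ge\tau_{j+1}^--\tau_j^+\ge0 .$$
In both cases $\beta\ge30^\circ$. Hence $\phi_{n-1}>\phi_n$, a contradiction.

(2) Suppose the conclusion fails. By (1), $\phi_n>60j^\circ+15^\circ$ for $m\le n\le l$. Let $w$ be the unit vector with argument $60j^\circ-5^\circ$.

If $m<n\le l$ and $\phi_{n-1}\le60j^\circ+75^\circ$, then $15^\circ<\alpha<76^\circ$. Lemma 3.1 gives $\|\xi\|\ge12\langle\xi,v_j\rangle$, so $\cos\beta\le1/12<\cos85^\circ$. Since $-75^\circ<\beta<166^\circ$, it follows that $85^\circ<\beta<166^\circ$. Consequently $\phi_n<\phi_{n-1}$ and $\langle\xi,w\rangle<0$. The latter gives $\langle y_n,w\rangle>\langle y_{n-1},w\rangle$. By induction,
$$\|y_l\|\ge\langle y_m,w\rangle\ge\|y_m\|\cos80^\circ>\|y_m\|/6,$$
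a contradiction.

(3) The index 4 blocks everywhere, which preserves the upper bound. The reflection $v_j\mapsto v_{4-j}$ preserves the form of (3.1) and gives the lower bound. □

We can now prove the first main result.

**Theorem 3.4** (*Fast orbits with tiny angles*). *Let $0<a_n\le1/2$ with $a_n\to0$, and let $b_n>0$ with $b_n^{1/n}\to1$. There are a closed convex set $A\subset\mathbb R^3$ and a plane $B$, with $A\cap B=\{0\}$, such that every nonzero point of $B$ is proper and:*

1. *$\|T^nx\|=o(b_n)$ for every $x\in\mathbb R^3$;*
2. *$\sup_{\|x\|\le1}\|T^nx\|\ge a_n$ for every $n\ge1$;*
3. *$\inf_n\Pi_n(x)>0$ for every proper $x$.*

**Proof.** We may assume $b_n\le n^{-2}$. Let $\omega(\varepsilon)$ be the minimum of $\varepsilon$ and the finitely many numbers $1/(2n)$ for which $2a_n\ge\varepsilon$. Then $\omega$ is positive and nondecreasing, and
$$\omega(\varepsilon)\le\varepsilon,\qquad\omega(2a_n)\le1/(2n).\tag{3.4}$$

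*Step 1: the slopes.* Put $\theta_{-1}=1/100$, $\theta_0=12^{-5}\theta_{-1}$ and $U_1=1$. Write $\theta_{k,j}=12^{j-4}\theta_k$. For $k=1,2,\dots$, make the following choices in order.

- Put $\sigma_k=\theta_{k-1,0}/24$, and choose $N_k$ so that $(1+\sigma_k^2)^{-n/2}\le b_n/k$ for all $n\ge N_k$.
- Put $L_k=\min\{U_k/1000,\ 2^{-N_k}/k\}$ and $U_{k+1}=1000^{-4}L_k$.
- Put $\theta_k=\min\{12^{-5}\theta_{k-1},\ \omega(U_{k+1})\}$.

Divide $(U_{k+1},U_k]$ into
$$I_{k,0}=(L_k,U_k],\qquad I_{k,i}=(1000^{-i}L_k,\,1000^{1-i}L_k]\quad(1\le i\le4).$$
Set $\tau_j=1/100$ on $(1,\infty)$ for $0\le j\le 4$, and elsewhere use the table.

| | $\tau_0$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\tau_4$ |
|---|---|---|---|---|---|
| $I_{k,0}$ | $\theta_{k-2,0}$ | $\theta_{k-2,1}$ | $\theta_{k-1,2}$ | $\theta_{k-1,3}$ | $\theta_{k,4}$ |
| $I_{k,1}$ | $\theta_{k-2,0}$ | $\theta_{k-1,1}$ | $\theta_{k-1,2}$ | $\theta_{k-1,3}$ | $\theta_{k,4}$ |
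| $I_{k,2}$ | $\theta_{k-1,0}$ | $\theta_{k-1,1}$ | $\theta_{k-1,2}$ | $\theta_{k-1,3}$ | $\theta_{k,4}$ |
| $I_{k,3}$ | $\theta_{k-1,0}$ | $\theta_{k-1,1}$ | $\theta_{k-1,2}$ | $\theta_{k,3}$ | $\theta_{k,4}$ |
| $I_{k,4}$ | $\theta_{k-1,0}$ | $\theta_{k-1,1}$ | $\theta_{k,2}$ | $\theta_{k,3}$ | $\theta_{k,4}$ |

Each $\tau_j$ is positive and nondecreasing, as required.

*Step 2: the direction of an orbit.* Define the *core* of an interval $(u,u']$ to be the set of $y$ with $10u<\|y\|\le u'/3$. At such points, both $3\|y\|$ and $\|y\|/10$ belong to the interval.

Fix $y_n=T^ny_0$ with $y_0\in B\setminus\{0\}$. By (3.3), for large $k$ this sequence meets the core of each $I_{k,i}$. Its first and last points in that core differ in norm by a factor greater than 6.

Suppose the sequence enters the sector $[-15^\circ,255^\circ]$. It stays there by Lemma 3.3(3). The table of slopes gives the following.

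| $j$ | attracts in the core of | blocks in the core of | resulting bound on $\phi_n$ |
|---|---|---|---|
| 3 | $I_{k-1,3}$ | $I_{k-1,3}\cup I_{k-1,4}$ | $195^\circ$ |
| 2 | $I_{k-1,4}$ | $I_{k-1,4}\cup I_{k,0}\cup I_{k,1}$ | $135^\circ$ |
| 1 | $I_{k,1}$ | $I_{k,1}\cup I_{k,2}$ | $75^\circ$ |
| 0 | $I_{k,2}$ | $I_{k,2}\cup I_{k,3}\cup I_{k,4}\cup I_{k+1,0}$ | $15^\circ$ |

Apply Lemma 3.3 to the rows in order, starting from $\phi_n\le255^\circ$. Part (2) establishes the bound in each row by the last point of the attracting core. Part (1) preserves it through the rest of the blocking core, which contains the attracting core of the next row. Thus, for large $k$,
$$\begin{aligned}
-15^\circ\le\phi_n\le135^\circ&\quad\text{if }\|y_n\|/10\in I_{k,1}\cup I_{k,2},\\
-15^\circ\le\phi_n\le15^\circ&\quad\text{if }\|y_n\|/10\in I_{k,3}\cup I_{k,4}\cup I_{k+1,0}.
\end{aligned}\tag{3.5}$$
If the sequence never enters the sector, its arguments can all be taken in $(-105^\circ,-15^\circ)$.

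*Step 3: the speed of an orbit.* For large $n$, define $k=k(n)$ by $L_{k+1}<\|y_n\|/10\le L_k$. Then $k(n)$ is nondecreasing and tends to infinity. We claim that eventually
$$f(y_n)\ge\sigma_{k(n)}\|y_n\|.\tag{3.6}$$
If $-105^\circ\le\phi_n\le15^\circ$, use Lemma 3.1(2) with $j=4$, noting that $\tau_0^-\ge\theta_{k-1,0}$. Otherwise we are in the first case of (3.5), where $\tau_1^-,\tau_2^-\ge\theta_{k-1,0}$, and the same lemma applies with $j=0$. This proves (3.6).

The numbers $\sigma_k$ decrease. So (3.3) and (3.6) give, for all large $n$,
$$\|y_n\|\le(1+\sigma_{k(n)}^2)^{-n/2}\|y_0\|.$$
On the other hand, (3.3) gives
$$2^{-n}\|y_0\|\le\|y_n\|\le10\cdot2^{-N_{k(n)}}/k(n).$$
Hence $n\ge N_{k(n)}$ eventually, and then $\|y_n\|\le\|y_0\|b_n/k(n)$. For an arbitrary proper $x$, take $y_0=Tx$ and note that $\|T^nx\|=\|y_{n-1}\|\le2\|y_n\|$. This proves (1).

*Step 4: the flat valley.* Let $0<\varepsilon\le1$ and $x=\varepsilon v_4$. By construction $\tau_4(\varepsilon)\le\omega(\varepsilon)$, so
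$$\|x-Tx\|\le\|x-P_Ax\|\le f(x)\le\varepsilon\omega(\varepsilon).$$
Since $T$ is nonexpansive,
$$\|T^nx\|\ge\varepsilon(1-n\omega(\varepsilon)).$$
Taking $\varepsilon=2a_n$ and using (3.4) proves (2). Taking $n=1$ gives $c_2(\varepsilon)\ge1-\varepsilon$. For any proper starting point, all factors of $\Pi_n$ are positive by (2.1), and $\sum\|x_{2k}\|<\infty$ by (1). This proves (3). □

For instance, all orbits can be $o(e^{-n/\log n})$ while the worst error is eventually at least $1/\log\log n$. The assumption on $(b_n)$ marks the exact limit of this phenomenon.

**Proposition 3.5.** *Let $A,B\subset H$ be closed convex sets with $A\cap B=\{0\}$. If $\kappa<1$, then $\Pi_n(x)\le\kappa^{2n-1}$ for all $x$. If $\kappa=1$, there is a proper $x$ with $\|T^{n+1}x\|/\|T^nx\|\to1$.*

**Proof.** The first assertion is Lemma 2.4(2). For the second, put
$$K=\hat A\cap\hat B\ne\{0\},\qquad T_0=P_{\hat B}P_{\hat A},\qquad\psi(x)=\|P_Kx\|/\|x\|.$$
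For $v\in K$ we have $\langle T_0x,v\rangle\ge\langle x,v\rangle$, so $\|P_KT_0x\|\ge\|P_Kx\|$. Also $\|T_0x\|<\|x\|$ unless $x\in K$, and $Tx=T_0x+o(\|x\|)$.

Fix $0<\eta\le1/4$. By homogeneity of $T_0$ and compactness, there is $\delta>0$ such that, for all small $x\neq0$,
$$\psi(Tx)\ge\begin{cases}\psi(x)+\delta&\text{if }1/2\le\psi(x)\le1-\eta,\\ 1-2\eta&\text{if }\psi(x)\ge1-\eta.\end{cases}$$
With $\eta=1/4$, this shows that a small nonzero $x\in K$ is proper and has $\psi(T^nx)\ge1/2$ for all $n$. Since $T^nx\to0$, the same estimates for arbitrary $\eta$ give $\psi(T^nx)\to1$. Finally, $\|Ty\|/\|y\|\ge\psi(y)-o(1)$ as $y\to0$. □

## 4. Semialgebraic sets

In this section $A$ and $B$ are closed, convex and semialgebraic, $A\cap B=\{0\}$, and $\kappa>0$. (If $\kappa=0$, then $T=0$.) The projections and the cosines are then semialgebraic. An *arc* is a semialgebraic map on an interval $(0,t_0)$, considered as $t\downarrow0$. A dot denotes $d/dt$.

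**Fact 4.1.**

1. *A real-valued arc $h$ either vanishes near 0, or is smooth near 0 and satisfies $h=ct^q(1+O(t^\delta))$ and $t\dot h=(q+o(1))h$, with $c\ne0$, $q\in\mathbb Q$ and $\delta>0$. In particular, $t\dot h\to0$ if $h$ is bounded, and $h=O(t|\dot h|)$ if $h\to0$.*
2. *Let $\Phi$ and $R>0$ be semialgebraic functions on a set $X$. Suppose that $\Phi\to0$ along every arc in $X$ on which $R\to0$. Then there is $\gamma>0$ such that $|\Phi|\le R^\gamma$ wherever $R$ is sufficiently small.*

Part (1) is the Puiseux expansion. Part (2) follows by applying semialgebraic choice and (1) to $\sup\{\min(1,|\Phi|)\mid R=t\}$. See [4,9] for these tools.

**Definition 4.2.** Write
$$m(\varepsilon):=\min\{d(x,A)\mid x\in B,\ \|x\|=\varepsilon\}=a\varepsilon^p(1+o(1)),\qquad a>0.$$
The rational number $p\ge1$ is the *order of contact*. The *sharp power* is $\nu:=1$ if $p=1$, and
$$\nu:=\lim_{\varepsilon\downarrow0}\frac{p\,m(\varepsilon)^2}{\varepsilon^2(1-c_2(\varepsilon))}\qquad\text{if }p>1.$$

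If $\kappa<1$, then $m(\varepsilon)\ge\varepsilon\sqrt{1-\kappa^2}$, so $p=1$. If $\kappa=1$, Fact 2.2 shows that $p>1$.

It is convenient to follow single projections. Let $Z$ consist of the nonzero points of $A\cup B$ whose projection onto the other set is nonzero. For $z\in Z$, let $z_0=z$, and let $z_{i+1}$ be the projection of $z_i$ onto the other set. All $z_i$ belong to $Z$, by the proof of Lemma 2.4. Put
$$r_i=\|z_i\|,\qquad u_i=z_i/r_i,\qquad d_i=\|z_i-z_{i+1}\|,\qquad \lambda_i=r_i^{2p-2},\qquad r=r_0.$$
Fact 2.1 gives
$$r_0^2\ge r_1^2+d_0^2,\qquad d_0^2\ge d_1^2+\|z_0-z_2\|^2.\tag{4.1}$$

Below, $r$ is small, and $c,C$ denote positive constants depending only on the sets. The rational exponent $\gamma\in(0,1]$ may be decreased finitely many times. When $p>1$ we take $\gamma\le p-1$.

If $p=1$, then $d_0\ge r\sqrt{1-\kappa^2}$. If $p>1$, then
$$d_0\ge ar^p(1-Cr^\gamma).\tag{4.2}$$
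For $z\in B$ this follows from the definition of $m$. For $z\in A$ with $d_0\le ar^p$, use $d_0\ge m(r_1)$ and $r_1\ge r-d_0$. For every $p$, (4.1) now shows that for each $\delta\in(0,1]$ there is $c_\delta>0$ with
$$r_k^\delta-r_{k+1}^\delta\ge c_\delta\lambda_kr_k^\delta,\qquad\text{and hence}\qquad\sum_{k\ge0}\lambda_kr_k^\delta=O(r^\delta).\tag{4.3}$$

Define the *excess* of $z$ and a threshold $M$ by
$$e(z)=\kappa-\langle u_0,u_1\rangle,\quad M=\kappa/2\qquad(p=1),$$
$$e(z)=\frac{d_0^2}{a^2(r_0r_1)^p}-1,\quad M=4p\qquad(p>1).$$
Always $e(z)\ge-Cr^\gamma$. Write $e_i=e(z_i)$ and $X=\{z\in Z\mid e(z)\le M\}$.

**Lemma 4.3.** *There are a semialgebraic function $g\ge0$ on $X$ and an exponent $\beta\in(1,2)$ such that the following hold for small $z\in X$.*

1. *$e_0-e_1\ge\lambda_0(cg^2-Cr^\gamma)$.*
2. *$|e_1|^\beta\le C(g^2+r^\gamma)$, provided $|e_1|\le c$.*
3. *If $p=1$, then $r_1/r_0=\kappa-e_0+O(r^\gamma)$. If $p>1$, then*
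$$\log(r_0/r_2)=pa^2\lambda_0\big[1+e_1+O(r^\gamma(1+g^2))\big].$$

**Proof.** We parametrize arcs in $Z$ tending to 0 by $t=r_1$. Then $\dot z_1=u_1+t\dot u_1$, and $t\dot u_1\to0$. By Fact 2.1, the function $s\mapsto\langle z_i(t)-z_{i+1}(t),z_{i+1}(s)\rangle$ has a maximum at $s=t$. Thus
$$\langle z_i-z_{i+1},\dot z_{i+1}\rangle=0.\tag{4.4}$$

In each of the two cases we prove (1), (3) and the following statement:
$$e_1=o(1)\,g+O(r^\gamma)\quad\text{along every arc in $X$ with }r+|e_1|\to0.\tag{4.5}$$

*Case $p=1$.* Put $g=\|u_0-u_2\|$. Along any arc in $Z$ tending to 0, (4.4) gives $r_0\langle u_0,u_1\rangle-r_1=o(r_0)$. By Fact 4.1(2), uniformly on $Z$,
$$r_{i+1}/r_i=\langle u_i,u_{i+1}\rangle+O(r_i^\gamma).\tag{4.6}$$
This proves (3). Divide $\langle z_1-z_2,z_0-z_2\rangle\le0$ by $r_0r_1$ and use (4.6) to obtain
$$\langle u_0,u_1\rangle\le\frac{r_2}{r_1}\Big(1-\frac{g^2}2\Big)+O(r^\gamma).$$
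On $X$ it follows that $r_1/r_0$ and $r_2/r_1$ are at least $\kappa/4$. Another use of (4.6) gives (1).

Along an arc in $X$, expand $\dot z_{i+1}=\dot r_{i+1}u_{i+1}+r_{i+1}\dot u_{i+1}$ in (4.4). By (4.6), we get $\langle u_i,t\dot u_{i+1}\rangle=O(r^\gamma)$ for $i=0,1$. Therefore
$$-t\dot e_1=\langle t\dot u_1,u_2-u_0\rangle+O(r^\gamma)=o(1)\,g+O(r^\gamma).$$
Fact 4.1(1) now gives (4.5).

*Case $p>1$.* On $X$, both $d_0$ and $d_1$ are comparable to $r^p$, and $r_1,r_2=r(1+O(r^\gamma))$. Put
$$\mu:=d_1^2/r_1^2=a^2\lambda_0(1+e_1+O(r^\gamma)).\tag{4.7}$$
Define $G\in\mathbb R$, $w\perp u_1$ and $g$ by
$$z_0-z_2=\frac{d_1^2}{r_1}(Gu_1+w),\qquad g=\|w\|.$$
Along an arc, (4.4) gives $d_1\dot d_1=\langle z_0-z_2,\dot z_1\rangle$. That is,
$$t\dot d_1/d_1=G+\langle w,t\dot u_1\rangle.\tag{4.8}$$
The left side tends to $p$, so $(G-p)/(1+g)\to0$. By Fact 4.1(2), uniformly on $X$,
$$G=p+O(r^\gamma(1+g)).\tag{4.9}$$

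We have
$$r_0^2-r_2^2=\langle z_0-z_2,z_0+z_2\rangle=2Gd_1^2+O(d_0\|z_0-z_2\|).$$
It follows that
$$\log(r_0/r_2)=\mu\big[p+O(r^\gamma(1+g))\big].\tag{4.10}$$
Together with (4.7), this proves (3).

By (4.1), $d_0^2/d_1^2\ge1+\mu(G^2+g^2)$, and the left side is bounded. By (4.9), $G^2+g^2\ge p^2+g^2/2-Cr^\gamma$. Since $\mu=O(r^\gamma)$, we obtain
$$\log(d_0^2/d_1^2)\ge\mu(p^2+cg^2-Cr^\gamma).$$
Subtracting $p$ times (4.10) gives, with new constants,
$$\log\frac{1+e_0}{1+e_1}=\log\frac{d_0^2}{d_1^2}-p\log\frac{r_0}{r_2}\ge\mu(cg^2-Cr^\gamma).$$
The numbers $1+e_0$, $1+e_1$ and $\mu/\lambda_0$ lie between positive constants, so (1) follows.

On an arc as in (4.5), the function $h=d_1/(at^p)-1$ tends to 0. By (4.8) and (4.9), $t\dot h=o(1)g+O(r^\gamma)$. Since $e_1=O(|h|+r^\gamma)$, Fact 4.1(1) gives (4.5).

*Proof of (2).* By (4.5), Fact 4.1(2) applies to $\Phi=e_1/(g+r^{\gamma/2})$ and $R=r+|e_1|$. Thus, for some $\sigma\in(0,1/2)$ and small $R$,
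$$|e_1|\le(g+r^{\gamma/2})(r+|e_1|)^\sigma .$$
This gives (2), with $\beta=2-2\sigma$, when $|e_1|\ge r$. When $|e_1|<r$, (2) is immediate. □

The next lemma uses a discrete version of the control function of [12]. Write $g_k=g(z_k)$.

**Lemma 4.4.**

1. *For small $z\in Z$, $\ \sum_{k:\,z_k\in X}\lambda_kr_k^\gamma(1+g_k^2)=O(r^\gamma)$.*
2. *If $r+|e_0|$ is small, then all $z_k$ lie in $X$. Moreover, $\sum_{k\ge0}\lambda_k|e_{k+1}|\to0$ as $r+|e_0|\to0$.*
3. *There are points $z\in A\cap Z$ with $r+|e_0|$ arbitrarily small.*

**Proof.** Put $h_k=\min(e_k,M)+Lr_k^\gamma$, where $L$ is a large constant. Then $h_k\ge|\min(e_k,M)|+r_k^\gamma$. By Lemma 4.3(1) and (4.3),
$$h_k-h_{k+1}\ge c\lambda_k(g_k^2+r_k^\gamma)\qquad\text{if }z_k\in X.\tag{4.11}$$
If $z_k\notin X$, then clearly $h_{k+1}\le h_k$. Hence $\sum_{z_k\in X}\lambda_kg_k^2\le C$. With (4.3), this proves (1).

In (2), $h_0$ is small. Since $(h_k)$ decreases, all $|e_k|$ are small and all $z_k$ lie in $X$. Lemma 4.3(2) and (4.11) give
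$$h_k\ge h_{k+1}\big(1+c\lambda_kh_{k+1}^{\beta-1}\big).$$
Raise this to the power $2-\beta$. As $\lambda_kh_{k+1}^{\beta-1}$ is bounded, we get
$$h_k^{2-\beta}-h_{k+1}^{2-\beta}\ge c\lambda_kh_{k+1}.$$
Thus $\sum\lambda_k|e_{k+1}|\le Ch_0^{2-\beta}$, which proves (2).

For (3), suppose first that $p=1$. Choose a unit vector $u\in\hat A$ with $\|P_{\hat B}u\|=\kappa$, and put $z=P_A(\varepsilon u)$. Fact 2.2 shows that $e(z)\to0$ as $\varepsilon\to0$.

If $p>1$, let $y$ attain $m(\varepsilon)$ and put $z=P_Ay$. Then $d_0\le m(\varepsilon)$ and $r_0,r_1\sim\varepsilon$, so again $e(z)\to0$. □

**Theorem 4.5** (*The sharp power of the angle bound*). *Let $A,B\subset H$ be closed convex semialgebraic sets with $A\cap B=\{0\}$ and $T\neq0$. Then $1\le\nu\le p$. For every $\eta\in(0,1)$ the following hold.*

1. *For all $x$ sufficiently close to 0,*
$$\|T^nx\|\le(1+\eta)\,\Pi_n(x)^\nu\|x\|\qquad\text{for every }n\ge1.$$
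2. *There are proper points $x\in A$, arbitrarily close to 0, such that*
$$\|T^nx\|\ge(1-\eta)\,\Pi_n(x)^\nu\|x\|\qquad\text{for every }n\ge1.$$

**Proof.** By Lemma 4.4(3), fix a sequence of points $z\in A\cap Z$ with $r+|e_0|\to0$, and call them *special*. For $x=z$ special, $x_1=z_0$ and $T^nx=z_{2n-1}$.

Suppose $p=1$. Then (1) is Theorem 2.3. Along the special points, Lemma 4.4 gives $\sum_k(e_k+r_k^\gamma)\to0$. By Lemma 4.3(3),
$$r_k=(1+o(1))\kappa^kr_0\qquad\text{uniformly in }k.$$
Since $\Pi_n\le\kappa^{2n-1}$, this proves (2).

Now let $p>1$. Statement (1) is trivial unless $x$ is proper. For proper $x$, put
$$S_n(x)=pa^2\sum_{k=1}^{n-1}\|x_{2k}\|^{2p-2}.$$

We first note that $\log(r_0/r_2)\ge pa^2\lambda_0$ for small $z\in Z\setminus X$. This is clear if $r_1^p\le r_0^p/2$. Otherwise $e(z)>4p$ gives $d_0^2\ge2pa^2r_0^{2p}$, and (4.1) gives $\log(r_0/r_1)\ge d_0^2/(2r_0^2)$.

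At points of $X$ we use Lemma 4.3(3) and $e_1\ge-Cr^\gamma$. Summing over the points $x_{2k}$ and applying Lemma 4.4(1), we find that
$$\log\frac{\|x_2\|}{\|x_{2n}\|}\ge S_n(x)-o(1)\qquad\text{as }x\to0,\tag{4.12}$$
uniformly in $n$. Along the special points, Lemma 4.4(2) improves this to
$$\log\frac{\|x_2\|}{\|x_{2n}\|}=S_n(x)+o(1).\tag{4.13}$$

It remains to compare $S_n$ with $\Pi_n$. By Fact 4.1(1), the limit
$$b=\lim_{\varepsilon\downarrow0}\varepsilon^{2-2p}(1-c_2(\varepsilon))$$
exists in $[0,\infty]$. Fix a small special point. By (4.13), $S_n\to\infty$ and
$$\sum_{k=1}^{n-1}\big(1-c_2(\|x_{2k}\|)\big)\le\log\frac{\|x_2\|}{\|x_{2n}\|}=S_n+O(1).$$
Hence $b\le pa^2$.

In particular $c_2(\varepsilon)\to1$. So a point $z\in B$ attaining $c_2(\varepsilon)$ has $r_1\sim\varepsilon$, and (4.1) and (4.2) give
$$\varepsilon^2(1-c_2(\varepsilon)^2)\ge d_0^2+d_1^2\ge(2-o(1))a^2\varepsilon^{2p}.$$
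Hence $b\ge a^2$. It follows that $\nu=pa^2/b$ lies in $[1,p]$.

Along the special points $\|x_2\|/\|x\|\to1$, so the semialgebraic function $c_1$ tends to 1 at 0. Also, for some $\delta\in(0,1]$,
$$-\log c_2(\varepsilon)=b\varepsilon^{2p-2}(1+O(\varepsilon^\delta)).$$
By (4.3), therefore,
$$-\nu\log\Pi_n(x)=S_n(x)+o(1)\qquad\text{as }x\to0,$$
uniformly in $n$. Now (4.12) and $\|x_2\|\le\|x\|$ give (1), while (4.13) and $\|x_2\|/\|x\|\to1$ give (2). □

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, $\|T^nx\|=O(\Pi_n(x)^\nu)$ for every $x$, and this fails for any larger power. The following are equivalent:*

1. *$\nu=1$;*
2. *some proper $x$ attains (2.1) for all $n$ up to a constant factor;*
3. *for each $\eta\in(0,1)$, some proper $x$ attains (2.1) for all $n$ up to the factor $1-\eta$.*

**Proof.** Apply Theorem 4.5(1) to a tail of the orbit to get the first assertion. If $\nu>1$ and $x$ is proper, it gives
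$$\|T^nx\|/\Pi_n(x)=O(\|T^nx\|^{1-1/\nu})\to0.$$
So (2) implies (1). The remaining assertions follow from Theorem 4.5(2). □

We finish by showing that the range of $\nu$ cannot be narrowed.

**Example 4.7.** Let $p>1$ be rational, $q=(p+1)/2$ and $0\le s<1$. On $\mathbb R^2$ define
$$f(y)=(1-s)\frac{y_2^2}{y_1}+sy_1^p\qquad(y_1>0),$$
with $f(0)=0$ and $f=\infty$ elsewhere. Let
$$A=\operatorname{epi}f,\qquad B=\{(y_1,y_2,0)\mid y_2\ge|y_1|^q\}.$$
These sets are closed, convex and semialgebraic, and meet only at 0. Their order of contact is $p$, and
$$\nu=\frac{p}{1+(p-1)s}.$$

**Proof.** Put $b=1+(p-1)s$. Let $x\in B$ satisfy $\|x\|=\varepsilon$ and $d(x,A)=O(\varepsilon^p)$, and write $P_Ax=(y,f(y))$. Then $y=x+O(\varepsilon^p)$ and $f(y)=O(\varepsilon^p)$. Since $1<q<p$,
$$y_1\sim\varepsilon,\qquad(1-o(1))\varepsilon^q\le y_2=O(\varepsilon^q),\qquad\nabla f(y)=o(1).$$
Also $x=y+f(y)\nabla f(y)$, and $\|Tx\|=\|P_B(y,0)\|\le\|y\|$. Using $\langle\nabla f(y),y\rangle=(1-s)y_2^2/y_1+psy_1^p$, we get
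$$d(x,A)\sim f(y)\ge(1-o(1))\varepsilon^p,$$
$$\|x\|^2-\|Tx\|^2\ge2f(y)\langle\nabla f(y),y\rangle+o(\varepsilon^{2p})\ge(2b-o(1))\varepsilon^{2p}.$$

Now take $y=(t,\,t^q+t^p)$ and $x=y+f(y)\nabla f(y)=y+o(t^p)$. For small $t$, both points lie in $B$, so $Tx=y$. Both displayed estimates are then asymptotic equalities.

In view of (4.1), this also shows that the points attaining $m(\varepsilon)$ and $c_2(\varepsilon)$ satisfy $d(x,A)=O(\varepsilon^p)$, so the estimates apply to them. Thus $m(\varepsilon)\sim\varepsilon^p$ and $1-c_2(\varepsilon)\sim b\varepsilon^{2p-2}$. □

**Remarks.** (a) Example 4.7 gives every $\nu\in(1,p]$. The value 1 occurs for the epigraph of $|t|^p$ and the horizontal axis in the plane, where by symmetry every point of the axis attains $c_2$.

(b) For $p=3$ and $s=0$, the sets are
$$A=\{y\mid y_2^2\le y_1y_3,\ y_1,y_3\ge0\},\qquad B=\{y\mid y_2\ge y_1^2,\ y_3=0\}.$$
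Every orbit then satisfies $\|T^nx\|=O(\Pi_n(x)^3)$. So the conjecture already fails for a quadratic cone and a parabolic region.

(c) The assumption of a one-point intersection cannot be dropped from Theorem 4.5(2). Let $B$ be the horizontal plane in $\mathbb R^3$, and let $A$ be the epigraph over $|y_1|\le1$ of
$$f(y)=\frac{\max(y_2,0)^2}{2-y_1}+\frac{\min(y_2,0)^2}{2+y_1}.$$
The intersection is a segment of length 2. At any of its points, the cone $D_\varepsilon$ contains the vertical axis and the nearby normals $(\nabla f(y),-1)$. Letting $y_2\to0$ from either side shows that it contains the second coordinate axis. It then contains the first as well, because $\partial f/\partial y_1$ takes both signs.

Thus $D_\varepsilon=\mathbb R^3$, and the points of the segment make both cosines equal to 1 for $0<\varepsilon\le1$. Along every nonterminating orbit, $\Pi_n$ is eventually a positive constant.
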